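# The Statistical Price of Blending Tasks in a Gaussian Model of Parallel Assisted Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In parallel assisted learning (PAL), entities mix their private tasks linearly, train on each mixture, and unmix the predictions. Unmixing is exact when one linear learner serves all mixtures. How much of the advantage of nonlinear learning survives it? We answer this question for fixed-design regression with $n$ observations and Gaussian noise. We assume that the blending matrix is fixed and has no zero entry, that each training run sees the labels only through its own mixture, and that an entity's partners may hold any tasks of bounded norm. If an entity decodes from three or more runs, no learners improve on its linear minimax risk by more than a factor of order $\log^2 n$, for any compact, symmetric, star-shaped task class. This is the generic situation with at least three entities. An explicit staircase blend avoids the barrier for any number of entities. For $s$-sparse tasks at unit signal-to-noise ratio, we find the worst-entity minimax rate of every such blending matrix, up to constants depending on the matrix. Exactly three rates occur: $\sqrt{s/n}$, $\sqrt{(s/n)\log(en/s)}$, and $1/\log^2(en/s)$. Up to rescaling and relabeling, only the staircase attains the first.

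**Index Terms**—Assisted learning, minimax risk, quasi-linear maps, sparsity, task blending.

## I. INTRODUCTION

Organizations that observe the same population can improve each other's predictions without pooling their data. Wang *et al.* [1] proposed Parallel Assisted Learning (PAL) to make such help reciprocal. Each of $m$ entities starts a training run, and the others inject multiples of their own tasks into it. Every run thus learns a blend of all tasks. At prediction time, each entity recovers its own task by applying the inverse of the blending matrix to the $m$ outputs.

This last step presumes that learning commutes with linear combinations. Least squares has this property, and the theory in [1] concerns models that are linear in their parameters. The protocol, however, is intended for general learners. Trees and variable selection methods adapt to the labels, so a partner's task changes what they select, and its effect need not cancel in decoding. We therefore ask: *can an entity keep the benefit of nonlinear learning when its task is blended with tasks that it knows nothing about?*

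*Example 1:* On the nonlinear dataset of [1, Table II], linear models give entity A a root mean squared error of 1.42 alone, 1.09 with PAL, and 1.08 with centralized data. Random forests give 1.48, 1.50, and 1.27. An experiment cannot tell whether gaps of this kind could always be closed by better learners.

*Example 2:* Three clinics run PAL with a laboratory that measures many markers. The first clinic's outcome depends on a few markers, so thresholding would estimate it accurately without blending. The other outcomes are private and may depend on any number of markers. The clinics must choose their blending coefficients.

### A. Contributions

We work in the Gaussian model of Subsection II-B, with worst-case partner tasks of bounded norm and constants that may depend on the blending matrix.

- First, we prove a barrier that holds for every task class. An entity that decodes from at least three runs gains at most a factor of order $\log^2 n$ over linear learning. With three or more entities, coefficients drawn from a density put every entity in this position almost surely.
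- Second, we give a staircase blend in which every run contains every task, yet each entity decodes from two runs. Constrained least squares then has a risk controlled by the Gaussian width of the entity's task class.
- Third, we classify all blending matrices without zero entries by their minimax rates for sparse tasks. The upper and lower bounds match, including logarithmic factors.

### B. Related Work

Assisted learning was introduced in [2] and extended to general losses in [3]. PAL [1] added blending, and [4] studied incentives to participate. High-dimensional assisted learning is studied in [5]. We know of no earlier minimax analysis of blending.

Coded computing also applies nonlinear functions to linear mixtures, exactly for polynomials [6] or approximately with learned models [7]. It aims to reproduce a prescribed function, usually with redundant workers. Here there are no redundant runs, the learners may be chosen freely, and the criterion is statistical risk.

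The gap between linear and nonlinear minimax risks is classical [8], [9]. The closest mathematical work concerns approximately additive maps. Enflo, Lindenstrauss, and Pisier [10] showed that their defects accumulate only logarithmically along random sums in Hilbert space. Kalton and Peck [11] constructed extremal examples from the function $x\log|x|$. See [12], [13] for applications to the approximation of such maps by linear ones.

Our Lemma 2 adapts the argument of [10] and the doubling argument of Hyers [14]. The Carathéodory reduction that follows it is also standard in that literature [13], and our rule (7) is a truncated Kalton–Peck map. What is new is the passage from a risk guarantee to approximate additivity, the resulting comparison with linear minimax risk, the two-run rates, and the classification of blends.

Section II gives the model and the results. Section III applies them to two design questions, and Section IV concludes. The appendices contain the proofs.

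## II. GENERAL DESCRIPTION OF BLENDED LEARNING

### A. Notation

Let $\|\cdot\|$ be the Euclidean norm and $B(r)$ the closed ball of radius $r$ about zero in $\mathbb R^n$. Write $\log_+x=\max(\log x,0)$ and $\operatorname{soft}(x,\lambda)=\operatorname{sign}(x)\max(|x|-\lambda,0)$. Scalar functions act on vectors coordinatewise. The positive constants $c,C$, and those implicit in $\asymp$, depend only on the blending matrix and may change between occurrences.

A *task class* is a nonempty compact set $\Theta\subseteq B(1)$ with $t\Theta\subseteq\Theta$ for all $|t|\le1$.

### B. Problem Formulation

There are $m\ge2$ entities with tasks, and the features are fixed. As suggested in [1, Remark 2], the labels are put on a common scale. We also divide them by $\sqrt n$.

*Assumption 1:* Entity $i$ has labels
$$y_i=\theta_i+\sigma\xi_i,\qquad \|\theta_i\|\le1,\qquad \sigma=n^{-1/2},\tag{1}$$
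where $\xi_1,\dots,\xi_m$ are independent $N(0,I_n)$ vectors.

*Assumption 2:* Run $j$ is trained on $\tilde y_j=\sum_l M_{jl}y_l$. The blending matrix $M$ is invertible and has no zero entry, so every run involves every task.

*Assumption 3:* Run $j$ returns fitted values $F_j(\tilde y_j)$, where $F_j:\mathbb R^n\to\mathbb R^n$ is a Borel map of at most polynomial growth.

The map $F_j$ represents the whole run, including all local models and rounds. It may depend on all the features, on $M$, and on the task class. With $W=M^{-1}$, the decoder of [1, Remark 8] gives
$$\hat y_i=\sum_{j=1}^m W_{ij}F_j(\tilde y_j).\tag{2}$$

Entity $i$ wants a guarantee whenever its own task lies in $\Theta$, whatever the other tasks are. We therefore define
$$R_i(F,\Theta)=\sup_{\theta_i\in\Theta}\ \sup_{\theta_l\in B(1),\,l\ne i}\mathbb E\|\hat y_i-\theta_i\|^2,\qquad R(M,\Theta)=\inf_F\max_i R_i(F,\Theta).$$
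The linear minimax risk is
$$R_{\rm lin}(\Theta)=\inf_{A\in\mathbb R^{n\times n}}\ \sup_{\theta\in\Theta}\mathbb E\|A(\theta+\sigma\xi_1)-\theta\|^2 .$$
Using one matrix $A$ in all runs gives $\hat y_i=Ay_i$. Hence $R(M,\Theta)\le R_{\rm lin}(\Theta)$.

*Remark 1 (Scope of the model):* Algorithm 1 of [1] blends local residuals, while its Remarks 3 and 8 blend labels. Our $y_i$ is the vector that is blended. Model (1) describes labels, or residuals from a local model fixed independently of the noise. We do not claim it for residuals from in-sample fits. Assumption 3 requires all injections to precede the first fit of a run, as they do in the two-entity algorithm. It excludes feedback between runs, such as stopping by decoded validation error.

*Remark 2 (Unknown partners):* All partners follow the protocol, and their tasks do not depend on the noise. The supremum over their tasks reflects the premise of PAL that tasks are private and heterogeneous. It is essential to our lower bounds. For instance, if all tasks were $s$-sparse, every blend would be $ms$-sparse and ordinary thresholding would apply.

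### C. Ring Blends

Let $d_i$ be the number of nonzero entries in row $i$ of $W$. This is the number of runs from which entity $i$ decodes. We call $M$ a *ring blend* if $d_i=2$ for every $i$.

The main example is the *staircase blend*
$$\tilde y_j=y_1+\dots+y_j-y_{j+1}-\dots-y_m,\tag{3}$$
for which $y_1=(\tilde y_1+\tilde y_m)/2$ and $y_i=(\tilde y_i-\tilde y_{i-1})/2$ when $i\ge2$.

*Proposition 1:* Under Assumption 2, the following statements hold.

1. Every $d_i$ is at least two.
2. In a ring blend, the entities and runs can be numbered so that
$$y_i=\alpha_i\tilde y_i-\beta_i\tilde y_{i-1},\qquad \tilde y_0=\tilde y_m,\tag{4}$$
with $\alpha_i,\beta_i\ne0$. The *loop gain* $\rho=\prod_i\beta_i/\alpha_i$ is determined up to inversion, and $\rho\ne1$. We have $\rho=-1$ exactly when $M$ is the staircase up to permutations and nonzero rescalings of its rows and columns.
3. If $m=2$, every blend is a ring. For the blends $y_a+\tau_by_b$ and $\tau_ay_a+y_b$ of [1], one may take $\rho=\tau_a\tau_b$.
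4. If $M$ has unit diagonal and its other entries have a joint density, then almost surely $d_i=m$ for all $i$.

### D. General Task Classes: From Three Runs to Two

*Theorem 1:* Under Assumptions 1–3, suppose that $d_i\ge3$. For every $n$, every task class $\Theta$, and all learners $F_1,\dots,F_m$,
$$R_i(F,\Theta)\ \ge\ c\,\frac{R_{\rm lin}(\Theta)}{\log^2(2n)}.$$

The bound holds even if all runs are designed solely for entity $i$.

*Intuitive explanations:* The partners can shift the inputs of the runs by any small vectors that cancel in decoding. With three runs, the weighted shifts can be $u+v$, $-u$, and $-v$. An accurate decoder then forces the learners to be nearly additive. With two runs, the weighted shifts are only $u$ and $-u$. The learners must agree with each other, but they can remain nonlinear.

To quantify the second case, define the scaled Gaussian width $\omega(\Theta)=\sigma\,\mathbb E\max_{\theta\in\Theta}\langle\xi_1,\theta\rangle$.

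*Theorem 2:* Under Assumptions 1–3, let $M$ be the staircase (3). For every task class,
$$R(M,\Theta)\le\sqrt{m(m+1)\,\omega(\Theta)}.$$
The bound is achieved when every run performs least squares over the same suitable multiple of the convex hull of $\Theta$.

### E. Sparse Learning

For $1\le s\le n$, let $\Theta_s$ consist of the vectors in $B(1)$ with at most $s$ nonzero coordinates. After a rotation, this is sparse regression with an orthonormal design. Put
$$\varepsilon=s/n,\qquad L=\log(e/\varepsilon).$$
Without blending, the minimax risk is of order $\varepsilon L$; see, e.g., [15]. The linear minimax risk is $1/2$, as shown after (12) below.

*Theorem 3:* Under Assumptions 1–3, uniformly over $1\le s\le n$,
$$R(M,\Theta_s)\asymp\begin{cases}\sqrt{\varepsilon}, & M\text{ is a ring blend with }\rho=-1,\\[2pt] \sqrt{\varepsilon L}, & M\text{ is a ring blend with }\rho\ne-1,\\[2pt] L^{-2}, & M\text{ is not a ring blend.}\end{cases}$$

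Each rate is attained by an explicit rule. In the first case, choose $\gamma_j>0$ with $\gamma_0=\gamma_m=1$ and $|\alpha_i|\gamma_i=|\beta_i|\gamma_{i-1}$, which is possible because $|\rho|=1$. Use
$$F_j(x)=\operatorname{soft}\big(x,\gamma_j(sn)^{-1/4}\big).\tag{5}$$
In the second case, let $K=\lceil s/\sqrt{\varepsilon L}\,\rceil$, and let $\lambda(x)$ be the mean of the $K$ largest values of $|x_k|$. Use
$$F_j(x)=\operatorname{soft}\big(x,\lambda(x)\big).\tag{6}$$
In the third case, apply to each coordinate the function
$$f(x)=x\,\phi(x),\qquad \phi(x)=\min\Big\{1,\ \frac2L\log_+\frac{|x|}{\sigma}\Big\}.\tag{7}$$

*Remark 3 (Implementation):* Rules (6) and (7) do not use $M$, so the blending coefficients need not be announced during training. Rules (5) and (7) act coordinatewise, so holders of different orthonormal features can apply them locally. Rule (6) needs a common threshold within a run. The learner in Theorem 2 presumes a party that holds the features defining $\Theta$, such as the laboratory in Example 2.

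## III. CASE STUDY

The following applications are analytical consequences of Section II.

### A. Regression Trees

Suppose that there are $p$ features, one of which takes $n$ distinct values. For $3\le k\le n$, let $\Theta^{\rm tree}$ contain the vectors in $B(1)$ that are constant on the leaves of some axis-aligned tree with at most $k$ leaves.

Three leaves suffice to isolate any observation. The class therefore contains all coordinate vectors, and its linear minimax risk is $1/2$.

The class also lies in a union of at most $(kpn)^{k-1}$ subspaces of dimension at most $k$, since each split chooses a leaf, a feature, and a cut. Gaussian concentration [16] gives $\omega(\Theta^{\rm tree})\le\sigma\big(\sqrt k+\sqrt{2k\log(pn^2)}\big)$. Theorems 1 and 2 yield
$$R(M,\Theta^{\rm tree})\ge\frac{c}{\log^2(2n)}\ \text{ if $M$ is not a ring},\qquad R(M,\Theta^{\rm tree})\le C\Big(\frac{k\log(pn)}{n}\Big)^{1/4}\ \text{ for the staircase}.$$
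For fixed $k$ and $p$, the blend thus decides whether a polynomial rate is possible. We do not claim that the exponent $1/4$ is sharp.

### B. The Choice of Blending Coefficients

For two entities with sparse tasks, the best rate requires $\tau_a\tau_b=-1$. The pair $(\tau_a,\tau_b)=(1,-1)$ used in experiments in [1] has this property. Coefficients drawn uniformly from the intervals suggested in [1, Remark 2] almost surely lose a factor of order $\sqrt L$.

With three entities the choice matters much more. Fix the sparsity in Example 2 and consider a target risk $\delta^2\to0$. The staircase reaches it with $n$ of order $s/\delta^4$. A fixed generic blend needs $\log(n/s)\asymp1/\delta$, even with the best learners.

## IV. CONCLUSION

In the Gaussian model with unknown partner tasks, blending is free for linear learning but costly for nonlinear learning. Decoding from three or more runs removes all but a squared logarithm of the nonlinear advantage. Decoding from two runs preserves polynomial rates for sparse tasks and trees. For sparse tasks, the staircase is the only rate-optimal blend up to rescaling and relabeling. We leave open the effect of feedback between runs and of in-sample local fits, as well as the sharp two-run rate for general classes.

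## APPENDIX A
## PROOF OF THEOREM 1

Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^n$-valued functions of $(\xi_1,\dots,\xi_m)$. The noise in run $j$ is $\zeta_j=\sigma\sum_lM_{jl}\xi_l$. Define
$$Z_j(u)=F_j(\zeta_j+u)-u\in\mathcal H.$$
By Assumption 3, $Z_j$ is bounded on bounded sets.

*Lemma 1:* Let $r_0=1/\max_l\sum_j|W_{lj}|$. If $R_i(F,\Theta)\le\delta^2$, then
$$\Big\|\sum_jW_{ij}Z_j(u_j)\Big\|_{\mathcal H}\le\delta\quad\text{whenever all }u_j\in B(r_0)\text{ and }\sum_jW_{ij}u_j\in\Theta.\tag{8}$$

*Proof:* Take $\theta_l=\sum_jW_{lj}u_j$. Then all $\theta_l$ lie in $B(1)$, $\theta_i\in\Theta$, and $\tilde y_j=u_j+\zeta_j$. The sum in (8) equals $\hat y_i-\theta_i$. ∎

*Lemma 2:* Let $H:B(r)\to\mathcal H$ be bounded and measurable, with $H(0)=0$. Suppose that $\|H(u+v)-H(u)-H(v)\|_{\mathcal H}\le\eta$ whenever $u,v,u+v\in B(r)$. There is a map $\Omega:\mathbb R^n\to\mathcal H$ with $\Omega(tu)=t\Omega(u)$ for all real $t$ and $\|\Omega-H\|_{\mathcal H}\le4\eta$ on $B(r)$. Moreover, for independent centered Gaussian vectors $V_1,\dots,V_N$ with sum $V$,
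$$\big(\mathbb E\|\Omega(V)\|_{\mathcal H}^2\big)^{1/2}\le\Big(\sum_k\mathbb E\|\Omega(V_k)\|_{\mathcal H}^2\Big)^{1/2}+\frac{15\eta}{r}\lceil\log_2N\rceil\big(\mathbb E\|V\|^2\big)^{1/2}.\tag{9}$$

*Proof:* The odd part $H^o(u)=(H(u)-H(-u))/2$ is within $\eta/2$ of $H$ and has additivity defect at most $\eta$.

Fix $u$ with $\|u\|=r$. Put $G(t)=H^o(tu)-tH^o(u)$ on $[0,1]$, and let $S=\sup_t\|G(t)\|_{\mathcal H}<\infty$. For $t\le1/2$, the bound $\|G(2t)-2G(t)\|_{\mathcal H}\le\eta$ gives $\|G(t)\|_{\mathcal H}\le(S+\eta)/2$. For $t>1/2$, the bound $\|G(t)+G(1-t)\|_{\mathcal H}\le\eta$ gives $\|G(t)\|_{\mathcal H}\le(S+3\eta)/2$. Hence $S\le3\eta$.

Define $\Omega(tu)=tH^o(u)$ for $\|u\|=r$ and $t\ge0$. This map is odd, homogeneous, and within $3\eta$ of $H^o$ on $B(r)$. Its additivity defect is at most $10\eta$ when $\|u\|+\|v\|=r$. By homogeneity, for all $u,v$,
$$\|\Omega(u+v)-\Omega(u)-\Omega(v)\|_{\mathcal H}\le(10\eta/r)(\|u\|+\|v\|).$$

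Pad the list $V_1,\dots,V_N$ with zeros to length $2^{\lceil\log_2N\rceil}$. For a dyadic interval $I$ with halves $I',I''$, put $V_I=\sum_{k\in I}V_k$ and $\Delta_I=\Omega(V_I)-\Omega(V_{I'})-\Omega(V_{I''})$. Then
$$\Omega(V)=\sum_k\Omega(V_k)+\sum_I\Delta_I.$$
The $\Delta_I$ at one level are independent, and they are centered because $\Omega$ is odd. Their sum therefore has second moment at most $2(10\eta/r)^2\,\mathbb E\|V\|^2$. The $\Omega(V_k)$ are also independent and centered. The triangle inequality over levels proves (9). ∎

Let $|v|_\Theta=\inf\{t>0:v\in t\Theta\}$, so that $\|v\|\le|v|_\Theta$. For a covariance matrix $\Sigma$, put
$$\Phi(\Sigma)=\sigma^2\operatorname{tr}\big[\Sigma(\Sigma+\sigma^2I)^{-1}\big].$$

*Lemma 3:* Suppose that $d_i\ge3$. Let $V_1,\dots,V_N$ be independent centered Gaussian vectors with $\sum_k\mathbb E|V_k|_\Theta^2\le1$, and let their sum $V$ have covariance $\Sigma$. Then $R_i(F,\Theta)\ge c\,\Phi(\Sigma)/\log^2(2N)$.

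*Proof:* Write $\delta^2=R_i(F,\Theta)$, $J=\{j:W_{ij}\ne0\}$, and $r_1=r_0\min_{j\in J}|W_{ij}|$. For $j\in J$, define
$$H_j(v)=W_{ij}\big[Z_j(v/W_{ij})-Z_j(0)\big].$$
Since $0\in\Theta$, Lemma 1 gives $\|\sum_{j\in J}H_j(v_j)\|_{\mathcal H}\le2\delta$ whenever the $v_j\in B(r_1)$ sum to zero.

Fix $j\in J$ and two other indices $j',j''\in J$. If $u,v,u+v\in B(r_1)$, each of
$$H_j(u+v)+H_{j'}(-u)+H_{j''}(-v),\qquad H_j(u)+H_{j'}(-u),\qquad H_j(v)+H_{j''}(-v)$$
has norm at most $2\delta$. Subtracting the last two from the first shows that $H_j$ has additivity defect at most $6\delta$ on $B(r_1)$.

Let $E(\theta)=\sum_jW_{ij}Z_j(M_{ji}\theta)$. This is the error $\hat y_i-\theta$ when $\theta_i=\theta$ and all other tasks are zero. Choose $r\in(0,1]$, depending only on $M$, with $r|W_{ij}M_{ji}|\le r_1$ for all $j$. Then
$$H(\theta)=E(\theta)-E(0)=\sum_{j\in J}H_j(W_{ij}M_{ji}\theta)$$
satisfies the hypotheses of Lemma 2 with $\eta=6m\delta$. Let $\Omega$ be the resulting map.

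For $\theta\in\Theta$, we have $r\theta\in\Theta\cap B(r)$, so $\|H(r\theta)\|_{\mathcal H}\le2\delta$. It follows that $\|\Omega(\theta)\|_{\mathcal H}\le C\delta$ on $\Theta$, and hence $\|\Omega(V_k)\|_{\mathcal H}\le C\delta|V_k|_\Theta$. Since $\mathbb E\|V\|^2\le1$, inequality (9) gives
$$\mathbb E\|\Omega(V)\|_{\mathcal H}^2\le C\delta^2\log^2(2N).$$
Now draw $\theta_i=\theta=rV/5$ independently of the noise, and keep the other tasks at zero. On $B(r)$ we have $\|E(\theta)\|_{\mathcal H}\le\|\Omega(\theta)\|_{\mathcal H}+C\delta$. Thus $X=\|\hat y_i-\theta\|^2$ satisfies
$$\mathbb E\big[X\,\mathbf 1\{\|\theta\|\le r\}\big]\le C\delta^2\log^2(2N).\tag{10}$$

Conditionally on $y_1,\dots,y_m$, the vector $\hat y_i-\theta$ is Gaussian. Its covariance has trace $\Phi(r^2\Sigma/25)\ge r^2\Phi(\Sigma)/25$. Any Gaussian vector $Y$, centered or not, satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. The conditional Paley–Zygmund inequality therefore gives $\mathbb P\{X\ge r^2\Phi(\Sigma)/50\}\ge1/12$. Markov's inequality gives $\mathbb P\{\|\theta\|>r\}\le1/25$. Hence
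$$\mathbb E\big[X\,\mathbf 1\{\|\theta\|\le r\}\big]\ge\Big(\frac1{12}-\frac1{25}\Big)\frac{r^2\Phi(\Sigma)}{50}.\tag{11}$$
Comparing (10) and (11) proves the lemma. ∎

*Proof of Theorem 1:* The set $\mathcal K=\operatorname{conv}\{\theta\theta^{\mathsf T}:\theta\in\Theta\}$ is compact and convex. The function
$$\operatorname{tr}\big[(A-I)\Sigma(A-I)^{\mathsf T}\big]+\sigma^2\operatorname{tr}(AA^{\mathsf T})$$
is continuous, convex in $A$, and affine in $\Sigma$. Its minimum over $A$ is $\Phi(\Sigma)$. The minimax theorem gives
$$R_{\rm lin}(\Theta)=\max_{\Sigma\in\mathcal K}\Phi(\Sigma).\tag{12}$$
In particular, if $\Theta$ contains the coordinate vectors, then $R_{\rm lin}(\Theta)\ge\Phi(I/n)=1/2$, and $A=I/2$ shows equality.

By Carathéodory's theorem, a maximizer in (12) can be written as $\Sigma=\sum_{k=1}^Nw_kv_kv_k^{\mathsf T}$, with $v_k\in\Theta$, probability weights $w_k$, and $N\le n(n+1)/2+1\le2n^2$. Take $V_k=g_k\sqrt{w_k}\,v_k$ with independent standard normal $g_k$. Then $\sum_k\mathbb E|V_k|_\Theta^2\le1$, and Lemma 3 applies. ∎

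## APPENDIX B
## PROOF OF THEOREM 2

*Proof:* Write $\omega=\omega(\Theta)$. If $\omega=0$, then $\Theta=\{0\}$ and the claim is trivial. Otherwise let $D=\operatorname{conv}\Theta$ and $t>0$. Let every $F_j$ be the Euclidean projection onto $2tD$, and let $P$ be the projection onto $tD$.

Put $w=\tilde y_i/2$. Put $w'=\tilde y_{i-1}/2$ if $i\ge2$, and $w'=-\tilde y_m/2$ if $i=1$. Because $D$ is symmetric,
$$\hat y_i=Pw-Pw',\qquad w-w'=\theta_i+\sigma\xi_i.$$
Let $\Gamma=(w-Pw)-(w'-Pw')$, so that $\hat y_i-\theta_i=\sigma\xi_i-\Gamma$.

The projection satisfies $\langle z-Px,x-Px\rangle\le0$ for all $z\in tD$. Applying this with $(x,z)=(w,Pw')$ and $(w',Pw)$ gives $\langle\hat y_i,\Gamma\rangle\ge0$. Therefore
$$\|\hat y_i-\theta_i\|^2\le\sigma\langle\hat y_i-\theta_i,\xi_i\rangle+\langle\theta_i,\Gamma\rangle.$$
Since $\hat y_i\in2tD$, the first term has mean at most $2t\omega$. Taking $z=\pm t\theta_i$ gives
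$$t\,|\langle\theta_i,x-Px\rangle|\le\langle Px,x-Px\rangle\le\|x\|^2/4.$$
Both $\mathbb E\|w\|^2$ and $\mathbb E\|w'\|^2$ are at most $(m^2+m)/4$. The risk is thus at most $2t\omega+m(m+1)/(8t)$. Choosing $t=\sqrt{m(m+1)/(16\omega)}$ finishes the proof. ∎

## APPENDIX C
## PROOF OF THEOREM 3

For the upper bounds, fix an entity $i$ and write $\theta=\theta_i$ and $\xi=\xi_i$. For a ring blend, put $w=\alpha_i\tilde y_i$ and $w'=\beta_i\tilde y_{i-1}$. Then $w-w'=\theta+\sigma\xi$ and $\mathbb E\|w\|^2+\mathbb E\|w'\|^2\le C$.

### A. Upper Bound for Rings with $\rho=-1$

Rule (5) gives $\hat y_i=\operatorname{soft}(w,\lambda)-\operatorname{soft}(w',\lambda)$ with a common $\lambda\asymp(sn)^{-1/4}$. On the support of $\theta$, the error in coordinate $k$ is at most $\sigma|\xi_k|+2\lambda$ in absolute value.

Off the support, it is at most $\sigma|\xi_k|$, and it vanishes unless $|w_k|$ or $|w'_k|$ exceeds $\lambda$. Its square is therefore at most $\sigma^2\xi_k^2(w_k^2+w_k'^2)/\lambda^2$. By Cauchy–Schwarz and the Gaussian fourth-moment bound, $\mathbb E[\xi_k^2w_k^2]\le3\,\mathbb Ew_k^2$, and likewise for $w'$. Summing gives
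$$\mathbb E\|\hat y_i-\theta\|^2\le C\big(s\sigma^2+s\lambda^2+\sigma^2/\lambda^2\big)\le C\sqrt\varepsilon.$$

### B. Upper Bound for All Rings

Since $\varepsilon L\le1$, we have $s\le K\le\min\{n,\,2s/\sqrt{\varepsilon L}\}$. The function $\lambda(\cdot)$ is a norm, so rule (6) commutes with multiplication by real scalars. Thus $\hat y_i=\operatorname{soft}(w,\lambda)-\operatorname{soft}(w',\lambda')$, where $\lambda=\lambda(w)$ and $\lambda'=\lambda(w')$.

Let $Q$ be the sum of the $K$ largest values of $\xi_k^2$. Then
$$\lambda^2\le\frac{\|w\|^2}K,\qquad\lambda'^2\le\frac{\|w'\|^2}K,\qquad|\lambda-\lambda'|\le\lambda(\theta)+\sigma\lambda(\xi)\le\frac{\sqrt s}K+\sigma\sqrt{\frac QK}.$$
On the support of $\theta$, the coordinate error is at most $\sigma|\xi_k|+\lambda+\lambda'$. Off the support, it is at most $\sigma|\xi_k|+|\lambda-\lambda'|$. It is nonzero on at most $2K$ of the latter coordinates, because at most $K$ coordinates of any $x$ exceed $\lambda(x)$ in magnitude. Hence
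$$\mathbb E\|\hat y_i-\theta\|^2\le C\big(\sigma^2\,\mathbb EQ+s/K\big).$$
Jensen's inequality gives
$$\exp\big(\mathbb EQ/(4K)\big)\le K^{-1}\sum_{k=1}^n\mathbb Ee^{\xi_k^2/4}=\sqrt2\,n/K.$$
So $\mathbb EQ\le4KL$, and the risk is at most $C(KL/n+s/K)\le C\sqrt{\varepsilon L}$.

### C. Both Bounds for Blends That Are Not Rings

The function $\phi$ in (7) is $(2/L)$-Lipschitz in $\log|x|$. For $|x|\le h$,
$$|f(x)-\phi(h)x|\le\frac2L|x|\log\frac h{|x|}\le\frac{2h}{eL},\tag{13}$$
where the middle expression is zero at $x=0$.

In each coordinate, take $h$ to be the largest magnitude among the entries of $y_i,\tilde y_1,\dots,\tilde y_m$. Since $y_i=\sum_jW_{ij}\tilde y_j$, the terms containing $\phi(h)$ cancel in $\hat y_i-f(y_i)$. Therefore
$$\mathbb E\|\hat y_i-f(y_i)\|^2\le\frac C{L^2}\,\mathbb E\Big[\|y_i\|^2+\sum_j\|\tilde y_j\|^2\Big]\le\frac C{L^2}.$$

Off the support of $\theta$, we have $|f(\sigma\xi_k)|\le2\sigma\xi_k^2/L$. These coordinates contribute at most $12/L^2$ to $\mathbb E\|f(y_i)-\theta\|^2$. On the support, use $h=\sqrt{e/s}$. Since $\phi(x)=1$ for $|x|\ge h$, inequality (13) gives $|f(x)-x|\le2h/(eL)$ for every $x$. These coordinates contribute at most $C/L^2+2\varepsilon\le C/L^2$. This proves the upper bound.

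For the lower bound, some entity has $d_i\ge3$ by Proposition 1. Split the coordinates into $N=\lceil n/s\rceil$ blocks of size at most $s$. Let $V_k$ be the restriction of $V\sim N(0,I/n)$ to block $k$. Then $|V_k|_{\Theta_s}=\|V_k\|$ and $\Phi(I/n)=1/2$. Since $\log(2N)\le2L$, Lemma 3 gives $R_i(F,\Theta_s)\ge c/L^2$.

### D. Lower Bound for All Rings

Fix $F$ and let $\delta^2=\max_iR_i(F,\Theta_s)$. Replacing each $F_j(x)$ by $(F_j(x)-F_j(-x))/2$ increases no $R_i$, by convexity and the symmetry of the model. We may thus assume that all $F_j$ are odd. Reversing the ring if necessary, we may also assume $|\rho|\le1$.

The bias $b_j(u)=\mathbb EZ_j(u)$ is odd. Write $Z,b,\zeta$ for $Z_m,b_m,\zeta_m$, so that $\zeta\sim N(0,\nu^2I)$ with $\nu\asymp\sigma$.

*Lemma 4:* There is $r>0$, depending only on $M$, such that for $u,v\in B(r)$:

1. $\|Z(u)-b(u)\|_{\mathcal H}\le C\delta$;
2. $\|b(u)-b(v)\|\le C\delta$ if $u-v$ has at most $s$ nonzero coordinates;
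3. $\|b(\rho u)-\rho b(u)\|\le C\delta$.

*Proof:* For $u,u'\in B(r_0)$, Lemma 1 reads
$$\|\alpha_iZ_i(u)-\beta_iZ_{i-1}(u')\|_{\mathcal H}\le\delta\quad\text{if }\alpha_iu-\beta_iu'\in\Theta_s,\tag{14}$$
where index $0$ means $m$. Take $r$ so small that $2r|\alpha_m|\le1$ and all arguments used below lie in $B(r_0)$.

For statement 1, use (14) with $i=m$ and $u'=\alpha_mu/\beta_m$. The coordinate pairs of $(\zeta_m,\zeta_{m-1})$ are independent Gaussian pairs with a common correlation $\kappa$. We have $|\kappa|<1$ because $M$ is invertible. Gebelein's inequality [17, Ch. 10] states that square-integrable real functions of $\zeta_m$ and of $\zeta_{m-1}$ have correlation at most $|\kappa|$ in magnitude. The variance of their difference is therefore at least $1-\kappa^2$ times the variance of either one. Summing over output coordinates gives
$$(1-\kappa^2)\,\alpha_m^2\,\|Z(u)-b(u)\|_{\mathcal H}^2\le\delta^2.$$

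For statement 2, put $u'=\alpha_mv/\beta_m$. Apply (14) with $i=m$ to $(u,u')$ and to $(v,u')$, subtract, and take means.

For statement 3, put $u_0=u$ and $u_i=(\beta_i/\alpha_i)u_{i-1}$. Taking means in (14) gives
$$\|b_i(u_i)-(\beta_i/\alpha_i)b_{i-1}(u_{i-1})\|\le\delta/|\alpha_i|.$$
Compose these inequalities for $i=1,\dots,m$, and note that $u_m=\rho u$. ∎

Suppose that a random vector $U\in B(r)$ has independent symmetric coordinates and is supported on a fixed set of $K\ge s$ coordinates. Then $\mathbb Eb(U)=0$. Split that set into $\lceil K/s\rceil$ groups of size at most $s$, and let $U^{(h)}$ be $U$ with group $h$ resampled. The Efron–Stein inequality [16] and statement 2 give
$$\mathbb E\|b(U)\|^2\le\frac12\sum_h\mathbb E\|b(U)-b(U^{(h)})\|^2\le C\delta^2K/s.\tag{15}$$

The map $g(u)=u+b(u)=\mathbb EF_m(\zeta+u)$ is smooth. Differentiating the Gaussian density shows that $\partial_kg_k(u)$ is $\nu^{-2}$ times the covariance of the $k$th coordinates of $Z(u)$ and $\zeta$. By Cauchy–Schwarz and statement 1,
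$$\sum_k\big(\partial_kg_k(u)\big)^2\le Cn\delta^2\qquad\text{on }B(r).$$

Take $K=\lceil\sqrt{sn}\,\rceil$ and $a=r/\sqrt K$. Let $U$ be uniform on $[-a,a]^K\times\{0\}^{n-K}$. Integration by parts gives
$$\mathbb E\langle g(U),U\rangle=\frac12\sum_{k\le K}\mathbb E\big[(a^2-U_k^2)\,\partial_kg_k(U)\big]\le C\delta\sqrt{n/K}.$$
On the other hand, $\mathbb E\|U\|^2=r^2/3$, so (15) gives $\mathbb E\langle g(U),U\rangle\ge r^2/3-C\delta\sqrt{K/s}$. Thus
$$r^2/3\le C\delta\big(\sqrt{n/K}+\sqrt{K/s}\big)\le C\delta\,\varepsilon^{-1/4}.$$
This proves $\delta^2\ge c\sqrt\varepsilon$.

### E. Lower Bound for Rings with $\rho\ne-1$

Keep the preceding notation. Now $0<|\rho|<1$, since $\rho\ne1$. Iterating statement 3 of Lemma 4 and summing a geometric series gives
$$\|b(tu)-tb(u)\|\le C\delta\qquad\text{for }u\in B(r),\ t\in\{1,\rho,\rho^2,\dots\}.\tag{16}$$

Take $K=\lceil s/\sqrt{\varepsilon L}\,\rceil$ and $q=\lfloor n/K\rfloor$, so that $n/K\ge\frac12\sqrt{L/\varepsilon}$. We may assume that $\varepsilon$ is below a small constant depending on $M$, because otherwise the bound $c\sqrt\varepsilon$ suffices. Then
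$$q\ge16,\qquad\log q\ge L/3,\qquad\tfrac12\nu^2K\log q\le C\frac{\log q}{q}\le r^2.$$
By the last inequality, we can choose $t\in\{1,\rho,\rho^2,\dots\}$ so that $a=|t|r/\sqrt K$ satisfies
$$\tfrac12\rho^2\nu^2\log q\le a^2\le\tfrac12\nu^2\log q.\tag{17}$$

Choose $K$ disjoint blocks of $q$ coordinates. Let $U$ have one nonzero entry $\pm r/\sqrt K$ in each block and no others, with independent uniform positions and signs. Conditionally on the positions, (15) applies. Combining it with (16) and statement 1 of Lemma 4 gives
$$\mathbb E\|F_m(\zeta+tU)-tU\|^2\le C\delta^2(1+t^2K/s).\tag{18}$$

We bound the left side from below by the Bayes risk, which is a sum over independent blocks. In one block, let $\pi_k$ be the posterior probability that the nonzero entry is at position $k$. The $k$th coordinate of the posterior mean has magnitude at most $a\pi_k$. The block's Bayes risk is therefore at least
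$$a^2\Big(1-\mathbb E\sum_k\pi_k^2\Big)\ge a^2\big(1-\mathbb E\max_k\pi_k\big).$$
The mutual information between the position and the observation is at most $a^2/(2\nu^2)$, by comparison with pure noise. Fano's inequality and (17) give
$$\mathbb E\max_k\pi_k\le\frac{a^2/(2\nu^2)+\log2}{\log q}\le\frac12.$$
The left side of (18) is thus at least $Ka^2/2=t^2r^2/2$. Using (17) again,
$$\delta^2\ge c\min\{t^2,\ s/K\}\ge c\min\{KL/n,\ s/K\}\ge c\sqrt{\varepsilon L}.$$
This completes the proof of Theorem 3. ∎

## APPENDIX D
## PROOF OF PROPOSITION 1

*Proof:* If a row of $W$ had just one nonzero entry, then $WM=I$ would force a row of $M$ to contain zeros. This proves statement 1. The same argument with $MW=I$ shows that each column of $W$ has at least two nonzero entries.

In a ring blend, $W$ has $2m$ nonzero entries, so every column has exactly two. The bipartite graph of these entries is a union of cycles. If there were more than one cycle, $W$ would be block diagonal up to permutations, and $M$ would contain zeros. Numbering along the single cycle gives (4). Reversing its direction inverts $\rho$. Since $\det W=\prod_i\alpha_i-\prod_i\beta_i\ne0$, we have $\rho\ne1$.

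Rescaling rows or columns preserves $\rho$. Successive column rescalings give $\alpha_i=\beta_i$ for $i\ge2$, and row rescalings then make every $\alpha_i=1/2$. The remaining coefficient is $\beta_1=\rho/2$. The result is the inverse of the staircase exactly when $\rho=-1$. This proves statement 2.

Statement 3 follows by inverting a $2\times2$ matrix.

For statement 4, the determinant and cofactors of $M$ are polynomials in its off-diagonal entries. If all these entries equal a small $h\ne0$, then $W$ has diagonal entries $1+O(h^2)$ and off-diagonal entries $-h+O(h^2)$. So none of the polynomials vanishes identically, and almost surely none vanishes. ∎
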